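# A difference-in-differences estimator with higher-order robustness by cohort balancing

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the propensity score and the outcome regression are misspecified by amounts $\xi$ and $\delta$, doubly robust estimators of the average treatment effect on the treated (ATT) have error $n^{-1/2}+\xi\delta$. Covariate balancing has been claimed to reduce the second term to $\xi^2\delta$. We show that this claim fails with one comparison group, and that such rates become attainable under staggered adoption. Our estimator takes arbitrary fitted models as input and has four properties. (i) It always attains the doubly robust rate. (ii) If the cohort probabilities lie on an unknown smooth surface, it attains $n^{-1/2}+\xi^j\delta$, where the order $j$ is determined by the surface. With $k$ comparison cohorts, $j=k$ in standard single-index models. (iii) Wald inference is valid whenever either bias bound is negligible. (iv) Its rate, and in the just-identified case its variance, cannot be improved even if the surface is known.

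## 1 Introduction

Difference-in-differences (DID) studies often assume that trends are parallel only after conditioning on covariates. The ATT is then estimated from a propensity score model (Abadie, 2005), an outcome regression, or both. The augmented inverse probability weighting (AIPW) estimator of Sant'Anna and Zhao (2020) has bias proportional to the product $\xi\delta$ of the two specification errors. Kang and Schafer (2007) showed that estimators of this type can perform badly when both models are slightly wrong. This motivated the covariate balancing propensity score (CBPS) of Imai and Ratkovic (2014).

Can balancing make the bias smaller in order than $\xi\delta$? Adapting an argument of Fan et al. (2023), Li and Matsushita (2025) state that the CBPS DID estimator has bias $O(\xi^2\delta)$. We give a counterexample. The obstacle is not specific to CBPS: with one comparison group, Jin and Syrgkanis (2025) prove that no estimator improves on $\xi\delta$ uniformly.

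Many DID data sets contain more information than this lower bound allows for. The comparison units adopt the policy at different later dates, and those dates carry information about the error in the fitted propensity score. Suppose that the vector of cohort probabilities lies within distance $\kappa$ of a smooth surface of order $j$, in the sense of Section 2. Our main result is that the minimax error for the ATT is of order

$$
n^{-1/2}+\min\{\xi,\ \xi^{j}+\kappa\}\,\delta. \tag{1.1}
$$

Our contributions are as follows. First, one estimator attains (1.1) without knowing the surface, its dimension, the underlying index, or $(\xi,\delta,\kappa)$. The order can also be selected from the data. Second, the estimator retains the doubly robust rate when no such surface exists. Third, it supports Wald inference, even without an outcome model if $\xi^j+\kappa=o(n^{-1/2})$. Fourth, we find the efficiency bound in the just-identified case and show that learning the surface does not increase it. The specification errors may be arbitrary measurable functions of the covariates, including unobserved ones.

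The closest work concerns higher-order orthogonality, introduced by Mackey, Syrgkanis and Zadik (2018). Jin, Mackey and Syrgkanis (2025) obtain arbitrary orders in a constant-effect model with independent non-Gaussian treatment noise, and show that the first-order method is optimal for a binary treatment. They require the derivatives of a weight function to have small conditional means, and our balancing conditions descend from that idea. Bonhomme, Jochmans and Weidner (2024) construct orthogonal moments of any order from a specified conditional likelihood. For a known surface, our weights would follow from similar linear algebra. Bonhomme et al. (2026) treat moment models with finite-dimensional nuisance parameters, and arXiv:2612.31778 constructs a treatment effect score that is unbiased if any one of several nuisance functions is correct. In our problem, the structure that produces orthogonality is itself nonparametric, may be absent, and must be learned from misspecified scores.

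Other improvements on AIPW reduce the effect of estimation noise while retaining the product of approximation errors (Gu, 2026), or impose further conditions on the first-step errors (Bonvini et al., 2024; van der Laan, Luedtke and Carone, 2024). Low-dimensional balancing scores for multivalued treatments go back to Joffe and Rosenbaum (1999) and Imai and van Dyk (2004).

**Organization of this paper:** Section 2 gives the setting and revisits existing estimators. Section 3 defines the new estimator and states its properties. Section 4 gives examples, and Section 5 concludes. Proofs are in the Appendix.

## 2 Difference-in-differences

### 2.1 Setup

We study one cohort-time effect in a staggered design (Callaway and Sant'Anna, 2021). Each unit belongs to a cohort $G\in\{0,\dots,k\}$. Cohort $0$ is treated between the two periods being compared, and $D=1\{G=0\}$. Cohorts $1,\dots,k$ are untreated in both periods and differ in when, if ever, they adopt afterwards.

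Let $\Delta Y$ be the observed outcome change and $\Delta Y(0)$ the change without treatment. There is no anticipation, so the two agree when $D=0$. The target is

$$
\tau=E[\Delta Y-\Delta Y(0)\mid D=1].
$$

Write $\pi_g(X)=\Pr(G=g\mid X)$ and $\pi=(\pi_0,\dots,\pi_k)'$. Fix a known constant $L\ge 8$.

**Assumption 1.** The observations $(X_i,G_i,\Delta Y_i)$ are iid, and $|\Delta Y|\le1$.

**Assumption 2.** $E[\Delta Y(0)\mid X,G]=m(X)$ almost surely.

**Assumption 3.** $\Pr(D=1)\ge1/L$, and $\pi_0(X)\le1-1/L$ almost surely.

The working models are fitted on separate data, by any method, and are treated as fixed. The fit of $\pi(X)$ is a probability vector $S=S(X)$ in the box $\mathbb S=[0,1-1/L]\times[0,1]^k$. The fit of $m(X)$ is $\mu(X)\in[-1,1]$. Their errors are

$$
\xi=\operatorname{ess\,sup}|S-\pi(X)|,\qquad \delta=\|m(X)-\mu(X)\|.
$$

Here $|\cdot|$ is the maximum norm for vectors and $\|\cdot\|$ is the $L_2(P)$ norm. For a multi-index, $|\alpha|$ is its total order. Let $\|f\|_{(r)}$ be the largest supremum norm of a partial derivative of $f$ of order at most $r$, and put $\ell=4k(k+1)$.

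The remaining two assumptions are needed only to improve on the product rate.

**Assumption 4.** For some $1\le q\le k$, with $\Theta=[0,1]^q$, there are maps $p:\mathbb R^q\to\mathbb S$ and $T:\mathbb S\to\mathbb R^q$ and an index $\theta=\theta(X)\in\Theta$ such that:

1. $\|p\|_{(\ell)},\|T\|_{(\ell)}\le L$, and $T(p(t))=t$ on $\Theta$;
2. the law of $\theta$ is at least $1/L$ times Lebesgue measure on $\Theta$;
3. $|\pi(X)-p(\theta)|\le\kappa$ almost surely, where $0\le\kappa\le1$.

None of $q,p,T,\theta,\kappa$ is known, and $\theta(\cdot)$ need only be measurable. Let $\mathcal W$ be the set of maps $w:\mathbb S\to\mathbb R^{k+1}$ with $w_0\equiv1$ and $\|w\|_{(\ell+k)}\le L$. Fix $j\in\{1,\dots,k\}$.

**Assumption 5.** There is an unknown $w^*\in\mathcal W$ such that

$$
|w^*(s)'p(t)|\le L|s-p(t)|^j\qquad(s\in\mathbb S,\ t\in\Theta).
$$

This is a geometric condition on the surface $p(\Theta)$. Define

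$$
\mathcal J_r(t)=\operatorname{span}\{\partial^\beta p(t):|\beta|\le r\},\qquad e_0=(1,0,\dots,0)'.
$$

Assumption 5 implies $w^*(p(t))\perp\mathcal J_{j-1}(t)$. Given that assumption, we call $j$ the *exact order* if $e_0\in\mathcal J_j(t)$ on a nonempty open subset of $\Theta$. This rules out weights of order $j+1$. We call the surface *just identified* if $\dim\mathcal J_{j-1}(t)=k$ and $\dim\mathcal J_j(t)=k+1$ throughout $\Theta$. In that case $w^*$ is unique on the surface. Section 4 verifies these conditions for standard adoption models.

### 2.2 Existing DID estimators

Put $R=\Delta Y-\mu(X)$. For any bounded weights with $w_0\equiv1$, Assumption 2 gives

$$
\frac{E[w_G(S)R]}{E[D]}-\tau=\frac{E\big[w(S)'\pi(X)\,\{m(X)-\mu(X)\}\big]}{E[D]}. \tag{2.1}
$$

(i) The AIPW estimator gives every comparison cohort the weight $-S_0/(1-S_0)$. Then $w(S)'\pi(X)=O(\xi)$, and the bias is $O(\xi\delta)$.

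(ii) The logistic CBPS estimator gives comparison units the weight $-e^{X'\hat\beta}$, with $\hat\beta$ chosen to balance $X$ exactly. Theorem 4 of Li and Matsushita (2025) considers

$$
\pi_0(X)=\frac{e^{X'\beta^*}}{1+e^{X'\beta^*}}\,e^{\xi u(X)},\qquad m(X)=X'\gamma^*+\delta r(X),
$$

with bounded $u$ and $r$. Under a nondegeneracy condition, it asserts an error of $O_p(n^{-1/2}+\xi^2\delta)$.

**Proposition 1.** *Let $X=(1,Z)'$ with $Z$ uniform on $[-1,1]$. Let $\beta^*=\gamma^*=0$, $u=r=1\{|Z|>1/2\}$ and $\Delta Y=\Delta Y(0)\in\{-1,1\}$. The nondegeneracy condition holds, but as $\xi,\delta\to0$,*

$$
\hat\tau^{CBPS}-\tau=\tfrac12\xi\delta+O(\xi^2\delta)+O_p(n^{-1/2}).
$$

Taking $\xi=\delta=n^{-1/5}$ contradicts the asserted rate.

## 3 Cohort balancing DID estimator

### 3.1 Cohort balancing methodology

By (2.1), the weights $w^*$ would give bias $O((\xi^j+\kappa)\delta)$. The difficulty is to learn them. The fitted scores may be at distance $\xi$ from the surface, and averaging true probabilities over units with similar scores can still leave a curved surface by $\xi^2$.

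We therefore do not estimate the surface. Differentiating Assumption 5 in $s$ gives $\partial^\alpha w^*(p(t))'p(t)=0$ for $|\alpha|<j$. When $\kappa=0$, it follows that

$$
E[\partial^\alpha w^*_G(S)\mid S]=O(\xi^{j-|\alpha|}),\qquad|\alpha|<j. \tag{3.1}
$$

Thus the weights and their derivatives approximately balance functions of the score, which is an observable property. The central step of our proof is a converse: every $w\in\mathcal W$ satisfying (3.1) has bias $O(\xi^j\delta)$.

In addition to the $n\ge3$ main observations, take a pilot sample of size $n_1=\lceil n/\log n\rceil$. Let $\hat E$ and $\|\cdot\|_{\rm pil}$ be its mean and root mean square. Put $\epsilon=n^{-1/2+1/(7k)}$. In the spirit of Wong and Chan (2018), measure the imbalance of a variable $Z$ by

$$
I(Z)=\sup_{\|f\|_{(\ell)}\le1}\frac{\hat E[Zf(S)]}{\|f(S)\|_{\rm pil}+\epsilon}.
$$

The following three steps use only the pilot sample.

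*Step 1: balance the derivatives.* Let $\tilde w$ minimize over $\mathcal W$ the criterion

$$
\Phi_j(w)=\max_{|\alpha|<j}\big\{I(\partial^\alpha w_G(S))-\epsilon\big\}_+^{1/(j-|\alpha|)}. \tag{3.2}
$$

Its sublevel sets are convex. The exponents put all conditions in (3.1) on the same scale, so $\xi$ need not be known.

*Step 2: protect double robustness.* For $w\in\mathcal W$, define

$$
w^\circ_g(s)=w_g(s)-1\{g\ge1\}\frac{w(s)'s}{1-s_0},
$$

so that $w^\circ(S)'S=0$. Let $W$ be whichever of $\tilde w_G(S)$ and $\tilde w^\circ_G(S)$ has the smaller imbalance.

*Step 3: adjust the outcome model.* Divide $\mathbb S$ into a regular grid with $\lceil n^{1/\ell}\rceil$ intervals per coordinate. Let $\mathcal B$ be the space of piecewise polynomials of degree less than $\ell$ on this grid. Let $\Gamma$ consist of their truncations to $[-3,3]$. Choose $\hat\gamma\in\Gamma$ to minimize $\|\gamma(S)\|_{\rm pil}$ subject to

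$$
I\big((1-D)\{R-\gamma(S)\}\big)\le\epsilon .
$$

Take $\hat\gamma=0$ if zero is feasible or if no element is feasible.

With $\bar D$ the treated fraction in the main sample, the estimator is

$$
\hat\tau=\frac1{n\bar D}\sum_{i=1}^nW_i\{R_i-\hat\gamma(S_i)\}. \tag{3.3}
$$

We truncate it to $[-3,3]$ and set it to zero if $\bar D=0$. Minima need only be attained within $1/n$, so all choices can be made measurably from countable dense sets.

The estimator uses $X$ only through $S$ and $\mu(X)$. Its guarantees therefore also hold when parallel trends requires conditioning on unobserved components of $X$.

### 3.2 Local efficiency

Our lower bounds hold with $(p,T)$ fixed and known. They use a *reference design* with the following properties. The covariates contain a subvector $(X_1,X_2)\in\Theta\times[0,1]$ with density at least $8/L$. For $t\in\Theta$, $p(t)$ is a probability vector with entries at least $2/L$. The working models satisfy $S=p(X_1)$ and $|\mu|\le1/2$.

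For these $p,T,S,\mu$, let $\mathcal P(\xi,\delta,\kappa)$ contain all laws satisfying Assumptions 1–4 with $|S-\pi|\le\xi$ and $|m-\mu|\le\delta$ almost surely.

Let $P_0$ have the reference design, with $\pi=S$, $m=\mu$, and $\operatorname{Var}(\Delta Y\mid X,G)$ bounded away from zero. Let $\mathcal N_n$ contain the laws in $\mathcal P(\xi_n,\delta_n,0)$ whose observed distribution is within total variation distance $(\xi_n+\delta_n)^{1/2}$ of that of $P_0$. Define

$$
\eta=\frac{w^*_G(\pi(X))\{\Delta Y-m(X)\}-D\tau}{E[D]},\qquad V=E_{P_0}[\eta^2].
$$

**Theorem 1.** *Fix a just-identified surface of order $j$. Suppose $\xi_n,\delta_n\to0$ and $\sqrt n\,\xi_n^j\delta_n\to0$.*

*(i) Uniformly under Assumptions 1–5 with $\kappa=0$, $\xi\le\xi_n$ and $\delta\le\delta_n$,*

$$
E\Big|\sqrt n(\hat\tau-\tau)-n^{-1/2}\sum_{i=1}^n\eta_i\Big|\to0.
$$

*(ii) If also $\sqrt n\,\xi_n^{j-1}\min(\xi_n,\delta_n)\to\infty$, then*

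$$
\lim_n\inf_{\tilde\tau}\sup_{\mathcal N_n}\sqrt n\,E|\tilde\tau-\tau|
=\lim_n\sup_{\mathcal N_n}\sqrt n\,E|\hat\tau-\tau|=E|N(0,V)|.
$$

Infima are over all estimators that use both samples. For $j=k=1$, $\eta$ is the efficient influence function of Sant'Anna and Zhao (2020). For $\xi_n=\delta_n=n^{-a}$, part (ii) covers $1/(2j+2)<a<1/(2j)$.

### 3.3 Double and higher-order robustness

The next result holds in finite samples and does not require either model to be close to the truth.

**Theorem 2.** *There is a constant $C=C(k,L)$ such that, under Assumptions 1–3,*

$$
E|\hat\tau-\tau|\le C\big\{n^{-1/2}+\|S-\pi(X)\|\,\delta\big\}.
$$

*If Assumptions 4 and 5 also hold, then*

$$
E|\hat\tau-\tau|\le C\big\{n^{-1/2}+(\xi^j+\kappa)\delta\big\}.
$$

For inference, one does not need to know which bound applies. Let

$$
\hat V=\frac1{n\bar D^2}\sum_{i=1}^n\big[W_i\{R_i-\hat\gamma(S_i)\}-D_i\hat\tau\big]^2.
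$$

**Theorem 3.** *Consider any sequence of laws and working models satisfying Assumptions 1–3 and $\operatorname{Var}(\Delta Y\mid X,D=1)\ge1/L$. Suppose that one of the following holds:*

1. *$\sqrt n\,\|S-\pi(X)\|\,\delta\to0$;*
2. *Assumptions 4 and 5 hold, and $\sqrt n(\xi^j+\kappa)\delta\to0$.*

*Then $\sqrt{n/\hat V}\,(\hat\tau-\tau)\xrightarrow{d}N(0,1)$.*

### 3.4 Convergence rate under local misspecification

The bounds in Theorem 2 are sharp for every surface with an exact order.

**Theorem 4.** *Fix a reference design whose surface has exact order $j$. There is $c>0$ such that, for all $n\ge3$, $\xi,\kappa\in[0,1]$ and $\delta\in[0,1/2]$,*

$$
c\,r_n\le\inf_{\tilde\tau}\sup_{\mathcal P(\xi,\delta,\kappa)}E|\tilde\tau-\tau|
\le\sup_{\mathcal P(\xi,\delta,\kappa)}E|\hat\tau-\tau|\le C\,r_n,
$$

*where $r_n=n^{-1/2}+\min\{\xi,\xi^j+\kappa\}\delta$.*

When $\kappa=0$ and $\xi=\delta$, root-$n$ estimation is therefore possible exactly when $\xi=O(n^{-1/(2j+2)})$. The familiar $n^{-1/4}$ threshold is the case $j=1$.

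The order can be estimated. Let $\hat\jmath$ be the largest $i\le k$ with $\inf_{\mathcal W}\Phi_i\le1/\log n$, and put $\hat\jmath=1$ if there is none.

**Corollary 1.** *The first bound in Theorem 2 and case 1 of Theorem 3 remain valid when Step 1 uses $\hat\jmath$. If Assumptions 1–5 hold for a fixed surface of exact order $j$, and $\xi+\kappa^{1/j}=o(1/\log n)$, then $\Pr(\hat\jmath\ne j)=O(1/n)$.*

## 4 Examples

In each example $\kappa=0$, and the index has a density bounded below on $\Theta$. The map $p$ is a smooth embedding, so smooth cutoffs give the extensions and left inverse required by Assumption 4, for $L$ large enough. If smooth weights $c(y)$ with $c_0=1$ satisfy $c(y)'p(t)=O(|t-y|^j)$, then $w^*=c\circ T$ satisfies Assumption 5.

**Proportional hazards and ordered logit.** Let $0<\Lambda_0<\dots<\Lambda_{k-1}$ and $z=e^{\theta(X)}$. Suppose that $\Pr(G>g\mid X)$ equals $e^{-\Lambda_gz}$, or that it equals $(1+\Lambda_gz)^{-1}$.

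These $k$ functions span the same space as $p_1,\dots,p_k$. Their Wronskian in $z$ is a nonzero multiple of a Vandermonde determinant, with nodes $\Lambda_g$ or $\Lambda_g/(1+\Lambda_gz)$ respectively. Adjoining the constant function adds the node zero. Both models are thus just identified with $j=k$, and the minimax rate is

$$
n^{-1/2}+\xi^k\delta .
$$

In particular, separating later adopters from never adopters gives the rate $\xi^2\delta$.

**Multinomial logit with $q$ indices.** Let $p_g(t)\propto\exp(a_g+b_g't)$, where the vectors $b_g-b_0$ span $\mathbb R^q$. Write the comparison weights as $c_g(y)=-\lambda_gp_0(y)/p_g(y)$. Then $c(y)'p(t)$ is a smooth positive multiple of

$$
e^{b_0'(t-y)}-\sum_{g\ge1}\lambda_ge^{b_g'(t-y)}.
$$

Order $j$ holds exactly when the equations $\sum_{g\ge1}\lambda_gb_g^\beta=b_0^\beta$, $|\beta|<j$, have a solution. For generic loadings, the exact order is the largest $j$ with $\binom{j-1+q}{q}\le k$. With two indices, three comparison cohorts give $\xi^2\delta$ and six give $\xi^3\delta$.

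**The variance cost.** Take $k=2$ and $p_g(t)\propto e^{-gt}$. At equal cohort shares, the weights are $(1,-2,1)$, a second difference across cohorts. The AIPW weights are $(1,-\frac12,-\frac12)$. With homoskedastic outcomes and constant effects, the conditional variance is four times that of AIPW. Theorem 1(ii) shows that this cost cannot be avoided in the regime it covers.

## 5 Conclusion

Balancing covariates against one comparison group does not improve the product rate. Balancing weights and their derivatives across adoption cohorts can improve it, and attains the minimax rate without knowledge of the adoption model. If the required structure is absent, the estimator keeps the doubly robust rate, although its variance may exceed that of AIPW.

The higher-order results use bounded outcomes, a uniform bound on the score error, and an index whose density is bounded below. The smoothness and tuning constants were chosen to simplify the proofs, and we have not studied numerical performance. Practical tuning and efficient weighting in over-identified designs remain open.

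## A Mathematical appendix

In Sections A2–A4, constants depend only on $(k,L)$, and $n$ exceeds such a constant. Smaller sample sizes are covered by enlarging $C$ in Theorem 2. Put

$$
v=m(X)-\mu(X),\qquad\nu=1+\frac1{2k},\qquad\rho=\epsilon^\nu.
$$

Direct calculation gives $n^{-1}\le\epsilon^2\le\rho\le n^{-1/2-1/(28k)}$.

### A1. Proof of Proposition 1

The population balancing equations are $E[\{D-(1-D)e^{X'\beta}\}X]=0$. By symmetry in $Z$, their solution has slope zero and intercept $\log\{E[D]/E[1-D]\}$. They are the first-order conditions of a convex criterion whose Hessian is uniformly nonsingular near this solution. Since $X$ is bounded, $\hat\beta$ is within $O_p(n^{-1/2})$ of it.

Here $\tau=0$. Up to $O_p(n^{-1/2})$, the estimator equals

$$
\delta\{E[u\mid D=1]-E[u\mid D=0]\}
=\delta\Big\{\frac{e^\xi}{1+e^\xi}-\frac{2-e^\xi}{3-e^\xi}\Big\}
=\frac{\xi\delta}2+O(\xi^2\delta).
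$$

Let $\pi^*$ denote the working propensity score at $\beta^*$. The vector required to be nonzero in the cited theorem simplifies to

$$
E\Big[\frac{uX}{1-\pi^*}\Big]-E\Big[\frac{\pi^*uX}{1-\pi^*}\Big]=E[uX]=(1/2,0)'. \qquad\square
$$

The cited proof drops a factor $\pi^*$ from the first term. With that factor restored, the vector is identically zero, so no choice of outcome coefficient can cancel the bias.

### A2. The pilot sample

Let $\mathcal Z$ contain the variables $\partial^\alpha w_G(S)$, $w_G^\circ(S)$ and $(1-D)\{R-\gamma(S)\}$, for $w\in\mathcal W$, $|\alpha|<k$ and $\gamma\in\Gamma$. Define $I^0$ like $I$, using population moments.

**Lemma 1.** *There is a pilot event $\mathcal E$ of probability at least $1-C/n$ on which, for all $Z\in\mathcal Z$ and $\gamma\in\Gamma$,*

$$
I(Z)\le2I^0(Z)+\frac\epsilon2,\qquad I^0(Z)\le2I(Z)+\frac\epsilon2,\qquad\big|\|\gamma(S)\|_{\rm pil}-\|\gamma(S)\|\big|\le\epsilon. \tag{A.1}
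$$

*On this event the following also hold.*

*(a) $I(Z)\le2\|E[Z\mid X]\|+\epsilon/2$.*

*(b) If $E[Z\mid X]=a(X)f(S)+e(X)$, with $1/L\le a\le1$ and $\|f\|_{(\ell)}\le C$, then*

$$
\|f(S)\|\le C\{I(Z)+\|e\|+\epsilon\}.
$$

*Proof.* We use Theorem 6 of Maurer and Pontil (2009). For a class of $[0,1]$-valued functions and $N\ge16$ observations, with probability at least $1-\varsigma$, every member $h$ satisfies

$$
Eh-\hat Eh\le\sqrt{18\,\widehat{\operatorname{Var}}(h)H/N}+15H/(N-1).
$$

Here $H=\log(10M/\varsigma)$, and $M$ is the largest $1/N$-covering number of the class in the maximum norm on $2N$ points.

The ball $\mathcal H=\{f:\|f\|_{(\ell)}\le1\}$ has uniform entropy at most $Cu^{-(k+1)/\ell}=Cu^{-1/(4k)}$ at radius $u$. The class $\Gamma$ is VC-subgraph with index at most $C\dim\mathcal B\le Cn^{1/(4k)}$. Its $L_1$ entropy under any probability measure is therefore at most $Cn^{1/(4k)}\log(C/u)$. See van der Vaart and Wellner (1996, Theorems 2.7.1 and 2.6.7). On $2N$ points, an empirical $L_1$ cover of radius $1/(2N^2)$ is a maximum-norm cover of radius $1/N$.

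Apply the inequality with $N=n_1$ and $\varsigma=1/n$, after rescaling, to the bounded functions $\pm Zf$, $\pm f^2$ and $\pm\gamma^2$. In each case $H\le Cn^{1/(4k)}\log n$. With $\epsilon'=n^{-1/2+1/(8k)}\log n$, we obtain

$$
|(\hat E-E)[Zf]|\le C\epsilon'(\|f\|_{\rm pil}+\epsilon'),\qquad\big|\|h\|_{\rm pil}-\|h\|\big|\le C\epsilon'
$$

for $f\in\mathcal H$ and $h\in\mathcal H\cup\Gamma$. Since $\epsilon'=o(\epsilon)$, this proves (A.1).

Part (a) follows from Cauchy–Schwarz. For (b), use a constant multiple of $f$ as the test function:

$$
L^{-1}\|f\|^2\le E[Zf]-E[ef]\le I^0(Z)(\|f\|+C\epsilon)+\|e\|\,\|f\|.
$$

Either $\|f\|\le\epsilon$, or we may divide by $\|f\|$ and apply (A.1). $\square$

### A3. What derivative balance implies

**Lemma 2.** *Under Assumption 4, let $f:\mathbb R^q\to\mathbb R$ satisfy $\|f\|_{(\ell)}\le C$, and put $A=\|f(\theta)\|$. For each $a>0$ and $1\le r\le k$,*

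$$
|f(t')-f(t)|\le aA^\nu+C_a|t'-t|^r\qquad(t\in\Theta,\ t'\in\mathbb R^q).
$$

*Proof.* Take a subcube of $\Theta$ with side $h$ containing $t$. On it, $f$ differs from its Taylor polynomial of degree $\ell-1$ at $t$ by at most $Ch^\ell$. Equivalence of norms on polynomials and the lower bound on the law of $\theta$ give

$$
h^i|\partial^\beta f(t)|\le C(h^{-q/2}A+h^\ell),\qquad i=|\beta|<\ell.
$$

Choose $h$ to be a small constant times $A^{1/(\ell+q/2)}$, or let $h\to0$ if $A=0$. Since $A\le C$ and $\ell\ge4kq$, for $1\le i<r$ we get

$$
|\partial^\beta f(t)|\le CA^{(\ell-i)/(\ell+q/2)}\le CA^{1-i/(2k)}\le CA^{\nu(1-i/r)}.
$$

Taylor's theorem now bounds $|f(t')-f(t)|$ by $C\sum_{i=1}^{r}(A^\nu)^{1-i/r}|t'-t|^i$. Apply Young's inequality to each term. $\square$

For $w\in\mathcal W$, define $f_\alpha(t)=\partial^\alpha w(p(t))'p(t)$. For $|\alpha|<k$, both $f_\alpha$ and $f_\alpha\circ T$ have $\|\cdot\|_{(\ell)}$ norm at most $C$.

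**Lemma 3.** *Suppose Assumptions 1–4 hold. On $\mathcal E$, for any $j\le k$ and $w\in\mathcal W$, put $\omega=\xi+\kappa^{1/j}+\Phi_j(w)$. For $|\alpha|<j$ and $r=j-|\alpha|$,*

$$
\|f_\alpha(\theta)\|\le C(\omega^r+\epsilon), \tag{A.2}
$$

$$
\|E[\partial^\alpha w_G(S)\mid X]-f_\alpha(\theta)\|\le C(\omega^r+\rho). \tag{A.3}
$$

*If Assumption 5 holds, then $\Phi_j(w^*)\le C(\xi+\kappa^{1/j})$.*

*Proof.* Put $\omega_0=\xi+\kappa^{1/j}$, so that $\omega_0\le\omega\le C$. We have

$$
|S-p(\theta)|\le\omega_0,\qquad|T(S)-\theta|\le C\omega_0,\qquad|\pi(X)-p(\theta)|\le\omega_0^j.
$$

Let $Z=\partial^\alpha w_G(S)$. Expanding $E[Z\mid X]=\partial^\alpha w(S)'\pi(X)$ about $p(\theta)$ gives

$$
E[Z\mid X]=f_\alpha(\theta)+\sum_{0<|\beta|<r}\frac{f_{\alpha+\beta}(\theta)}{\beta!}\{S-p(\theta)\}^\beta+O(\omega_0^r). \tag{A.4}
$$

We use induction on $r$. The sum is empty when $r=1$. In general, (A.2) at lower values of $r$ bounds the norm of a term with $|\beta|=i$ by

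$$
C(\omega^{r-i}+\epsilon)\omega^i\le C(\omega^r+\epsilon^{r/(r-i)})\le C(\omega^r+\rho).
$$

This proves (A.3).

Let $A=\|f_\alpha(\theta)\|$. Lemma 2 gives

$$
|f_\alpha(T(S))-f_\alpha(\theta)|\le aA^\nu+C_a\omega^r.
$$

Also $I(Z)\le\omega^r+\epsilon$ by (3.2). Apply Lemma 1(b) with $f=f_\alpha\circ T$ and unit multiplier. Together with (A.3), this gives

$$
A\le CaA^\nu+C_a\omega^r+C\epsilon,
$$

where $C$ does not depend on $a$. Since $A\le C$, a sufficiently small $a$ makes the first term at most $A/2$. This proves (A.2).

Under Assumption 5, the functions $f_\alpha$ associated with $w^*$ vanish on $\Theta$ for $|\alpha|<j$. Then (A.4) and Lemma 1(a) give $I(Z)\le C\omega_0^r+\epsilon/2$, which proves the last claim. $\square$

We will use the following consequence. Fix the surface, and suppose $\omega\to0$ along a sequence $w_n\in\mathcal W$, on $\mathcal E$. By Arzelà–Ascoli, every subsequence has a further subsequence converging in $C^k$ to some $w$. By (A.2), the functions $f_\alpha$ of this limit vanish on $\Theta$ for $|\alpha|<j$. Taylor's theorem gives $w(p(t))'p(t')=O(|t-t'|^j)$ on $\Theta^2$. Hence

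$$
w_0=1,\qquad w(p(t))\perp\mathcal J_{j-1}(t)\quad(t\in\Theta). \tag{A.5}
$$

### A4. The conditional bias

In this section, expectations are conditional on the pilot sample. Define

$$
\zeta=W\{R-\hat\gamma(S)\}-D\tau.
$$

This variable is uniformly bounded. Before truncation, (3.3) reads

$$
\bar D(\hat\tau-\tau)=n^{-1}\sum_{i=1}^n\zeta_i. \tag{A.6}
$$

**Lemma 4.** *On $\mathcal E$, $\|\hat\gamma(S)\|\le C\delta$ and $|E\zeta|\le C(\chi\delta+\rho)$. We may take $\chi=\|S-\pi(X)\|$ under Assumptions 1–3, and $\chi=\xi^j+\kappa$ under Assumptions 1–5.*

*Proof.* We first show that Step 3 is feasible. Let $H$ be the convex function with $H(0)=0$ whose derivative is truncation to $[-3,3]$. Since $|v|\le2$,

$$
E[(1-D)\{H(b(S))-vb(S)\}]\ge E[(1-D)|b(S)|]-9/2.
$$

The left side therefore has a minimizer $b^*$ in the finite-dimensional space $\mathcal B$, modulo null functions. With $\gamma^*=H'(b^*)\in\Gamma$, the first-order conditions are

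$$
E[(1-D)(v-\gamma^*)b]=0\qquad(b\in\mathcal B).
$$

Truncation gives $(v-\gamma^*)(b^*-\gamma^*)\le0$ pointwise. Thus $E[(1-D)(v-\gamma^*)\gamma^*]\ge0$, and overlap yields $\|\gamma^*\|\le C\delta$.

Every $f\in\mathcal H$ is uniformly within $C/n$ of $\mathcal B$. Consequently,

$$
I^0\big((1-D)(R-\gamma^*)\big)\le C/(n\epsilon)=o(\epsilon),
$$

and $\gamma^*$ is strictly feasible by (A.1).

If $\delta\le\epsilon/4$, Lemma 1(a) shows that zero is feasible, so $\hat\gamma=0$. Otherwise, minimality and (A.1) give $\|\hat\gamma\|\le C(\delta+\epsilon)\le C\delta$. In both cases,

$$
\|v-\hat\gamma\|\le C\delta,\qquad I^0\big((1-D)(R-\hat\gamma)\big)\le3\epsilon. \tag{A.7}
$$

Next we show that, for either choice of $\chi$, there are $f$ and $e$ with

$$
\begin{gathered}
E[W\mid X]=\{1-\pi_0(X)\}f(S)+e(X),\\
\|f\|_{(\ell)}\le C,\qquad\|e\|\le C(\chi+\rho),\qquad I(W)\le C(\chi+\epsilon).
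\end{gathered} \tag{A.8}
$$

The two candidates in Step 2 differ by $(1-D)$ times a function of $S$ with bounded $\|\cdot\|_{(\ell)}$ norm, and $W$ has the smaller imbalance. It is therefore enough to verify (A.8) for one candidate.

*Case 1: Assumptions 1–3.* We have

$$
E[\tilde w_G^\circ(S)\mid X]=\tilde w^\circ(S)'\{\pi(X)-S\}.
$$

Take $f=0$ and apply Lemma 1(a). This argument works for any $\tilde w\in\mathcal W$.

*Case 2: Assumptions 1–5.* Apply Lemma 3 to $\tilde w$. Its minimizing property gives $\omega^j\le C(\chi+1/n)$, so $I(\tilde w_G(S))\le C(\chi+\epsilon)$.

Put $F=f_0/(1-p_0)$ and $f=F\circ T$. By (A.2), $\|F(\theta)\|\le C(\chi+\epsilon)$. Lemma 2 then gives

$$
|f(S)-F(\theta)|\le C\{(\chi+\epsilon)^\nu+\chi\}\le C(\chi+\rho).
$$

Combining this with (A.3) and $|\pi_0(X)-p_0(\theta)|\le\kappa$ proves (A.8).

In either case, Lemma 1(b) and (A.8) imply $\|f(S)\|\le C(\chi+\epsilon)$. By Assumption 2,

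$$
E\zeta=E[W(v-\hat\gamma)]=E[(1-D)(v-\hat\gamma)f]+E[e(v-\hat\gamma)].
$$

The two bounds in (A.7) show that the first term is at most $C(\chi+\epsilon)\min(\delta,\epsilon)\le C(\chi\delta+\epsilon^2)$ in absolute value. The second is at most $C(\chi+\rho)\delta$. $\square$

### A5. Two tools for lower bounds

The first tool is the standard device of imitating a latent variable by a rough function of the covariates. See Robins and Ritov (1997) and Balakrishnan, Kennedy and Wasserman (2023). We may restrict estimators to $[-3,3]$.

**Lemma 5.** *Let $Q$ include unobserved Euclidean variables $(B,U)$, where $B$ is a fair coin independent of $X$. Suppose its $X$-marginal has likelihood ratio in $[1/2,2]$ with respect to the reference design. Treating $(X,B,U)$ as the covariates, suppose that $Q$ satisfies the conditions defining $\mathcal P(\xi,\delta,\kappa)$, that $\pi_0\ge1/L$, and that $\theta=X_1$ when $B=0$. Then every estimator satisfies*

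$$
\sup_{\mathcal P(\xi,\delta,\kappa)}E|\tilde\tau-\tau|\ge E_Q|\tilde\tau-\tau(Q)|.
$$

*For large $n$, the same holds with $\mathcal N_n$ in place of $\mathcal P(\xi_n,\delta_n,0)$ if the $X$-marginal and all conditional laws of $(G,\Delta Y)$ are within total variation distance $O(\xi_n+\delta_n)$ of those under $P_0$.*

*Proof.* Represent $U$ as a measurable function of $(X,B,U')$, where $U'$ is an independent uniform variable. Divide the range of $X_2$ into $N$ equal intervals, and draw one independent copy of $(B,U')$ for each interval. Substituting these copies into the conditional laws of $Q$ defines a random law $P^N$ with covariate $X$.

All pointwise restrictions, including the stated total variation bounds, are preserved. As $N\to\infty$, at least a quarter of the coins are zero with probability tending to one. On this event the law of $\theta$ dominates Lebesgue measure times $(8/L)(1/2)(1/4)=1/L$, so $P^N$ is admissible.

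For a fixed sample size, the probability that two observations share an interval tends to zero. The mixture of sample laws therefore converges in total variation to the observed sample law under $Q$. Chebyshev's inequality, applied to the numerator and denominator of the ATT, gives $\tau(P^N)\to\tau(Q)$ in probability. Average the risk and let $N\to\infty$. $\square$

Now let $U$ be uniform on $[0,1]^q$. Given $r$, choose polynomials $\psi_\alpha$ of degree at most $r$ such that $E[\psi_\alpha(U)U^\beta]=\alpha!\,1\{\alpha=\beta\}$ for $|\alpha|,|\beta|\le r$. For $F\in C^{r+1}$, Taylor's theorem gives

$$
E[\psi_\alpha(U)F(t+hU)]=h^{|\alpha|}\partial^\alpha F(t)+O(h^{r+1}). \tag{A.9}
$$

**Lemma 6.** *Suppose $F\in C^{r+1}$ takes values in a finite-dimensional space $\mathcal V$ near a compact set $K$. Suppose its derivatives of order at most $r$ span $\mathcal V$ at every $t\in K$. For small $h$, every $t\in K$ and $z\in\mathcal V$ admit a polynomial $a$, depending continuously on $(t,z)$, such that*

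$$
E[a(U)F(t+hU)]=z,\qquad\sup_{[0,1]^q}|a|\le Ch^{-r}|z|.
$$

*Proof.* By (A.9), the matrix with columns $h^{-|\alpha|}E[\psi_\alpha(U)F(t+hU)]$ converges uniformly on $K$ to a matrix mapping onto $\mathcal V$. Its minimum-norm right inverse is therefore continuous and uniformly bounded for small $h$. Apply that inverse to $z$, and take the corresponding combination of the polynomials $h^{-|\alpha|}\psi_\alpha$. $\square$

### A6. Proof of Theorem 1

*Part (i).* Lemma 3 gives $\Phi_j(\tilde w)\to0$ on $\mathcal E$. Just identification makes (A.5) determine $w$ uniquely on the surface. Thus $\tilde w\to w^*$ uniformly there.

Since $\xi\to0$, we also have $\tilde w(S)'S\to0$. Both candidates in Step 2 therefore approach $w^*_G(\pi(X))$. Lemma 4 and $\delta\to0$ now give

$$
\|\zeta-E[D]\eta\|\to0,\qquad\sqrt n\,E\zeta\to0,
$$

uniformly on $\mathcal E$. The events $\mathcal E^c$, $\bar D<1/(2L)$ and active truncation have total probability $O(1/n)$. The claim follows from (A.6) and $E(\bar D-E[D])^2\le1/n$.

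*Part (ii).* The variable $\eta$ is bounded and centered, and its variance tends to $V$ uniformly over $\mathcal N_n$. Part (i) and the central limit theorem give the stated limit for $\hat\tau$. For the lower bound, we construct a submodel of observed laws and then realize it with latent variables.

*The observed submodel.* Let $B$ be a fair coin and $U$ be uniform on $[0,1]^q$, independent of each other and of $X$. Put $h=c\xi_n$ and

$$
\theta=X_1+hB(U-X_1)\in\Theta.
$$

For small $c$, $|p(\theta)-S|\le\xi_n$. Let $Q_0$ agree with $P_0$, except that the cohort probabilities are $E[p(\theta)\mid X]$. Define

$$
\Psi(Q)=\frac{E_Q[w^*_G(S)R]}{E_Q[D]},\qquad
\eta_n=\frac{w_G^*(S)R-D\Psi(Q_0)}{E_{Q_0}[D]}.
$$

For fixed $\lambda\in\mathbb R$, set $dQ_\lambda=(1+\lambda\eta_n/\sqrt n)\,dQ_0$. The score $\eta_n$ is bounded and centered, with variance tending to $V>0$. These experiments are therefore locally asymptotically normal with information $V$, including when $n+n_1$ observations are used. Direct substitution gives

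$$
\sqrt n\{\Psi(Q_\lambda)-\Psi(Q_0)\}\to\lambda V. \tag{A.10}
$$

*Realizing the cohort probabilities.* Under $Q_\lambda$, these differ from $E[p(\theta)\mid X]$ by a vector $z(X)=O(n^{-1/2})$ whose entries sum to zero. Apply Lemma 6 to $F=p$, with $r=j$ and $t=(1-h)X_1$. It gives $a_X$ such that

$$
E[2Ba_X(U)p(\theta)\mid X]=z(X),\qquad\sup|a_X|=O(h^{-j}n^{-1/2})=o(1).
$$

Summing coordinates shows that $a_X(U)$ has conditional mean zero. Reweight the conditional law of $(B,U)$ by $1+2Ba_X(U)$, which leaves $B$ fair. Give $X$ its law under $Q_\lambda$ and draw $G$ from $p(\theta)$. This reproduces the law of $(X,G)$ under $Q_\lambda$.

*Realizing the outcomes.* For $g\ge1$, we have $E_{Q_\lambda}[1\{G=g\}R\mid X]=O(n^{-1/2})$. Since $\dim\mathcal J_{j-1}=k$ and $e_0\notin\mathcal J_{j-1}$, the derivatives of $(p_1,\dots,p_k)$ of order at most $j-1$ span $\mathbb R^k$. Lemma 6 gives $b_X$ such that, under the original law of $(B,U)$,

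$$
E[2Bb_X(U)p_g(\theta)\mid X]=E_{Q_\lambda}[1\{G=g\}R\mid X],\qquad g\ge1,
$$

with $\sup|b_X|=O(h^{-(j-1)}n^{-1/2})=o(\delta_n)$. Set

$$
m=\mu(X)+\frac{2Bb_X(U)}{1+2Ba_X(U)}.
$$

Let $\bar m_g$ and $\sigma_g^2$ be the mean and variance of $\Delta Y$ given $(X,G=g)$ under $Q_\lambda$. In the reweighted model, $E[m\mid X,G=g]=\bar m_g$ for $g\ge1$. For these cohorts, use the conditional outcome law

$$
\big\{1+(m-\bar m_g)(y-\bar m_g)/\sigma_g^2\big\}\,Q_\lambda(dy\mid X,G=g).
$$

For large $n$ this is a probability law with mean $m$, and averaging over $(B,U)$ recovers $Q_\lambda$. Leave the observed treated outcome law unchanged, and give the untreated potential outcome mean $m$.

The resulting model has observed law $Q_\lambda$ and satisfies Lemma 5, including its total variation condition. By (2.1) and Assumption 5, its ATT is

$$
\Psi(Q_\lambda)+O(\xi_n^j\delta_n)=\Psi(Q_\lambda)+o(n^{-1/2}).
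$$

We apply the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). In a locally asymptotically normal family with information $V$ and parameter derivative $d$, it bounds the limiting maximum absolute risk, over increasing finite sets of local parameters, below by $E|N(0,d^2/V)|$. By (A.10), $d=V$. Lemma 5 transfers this bound to $\mathcal N_n$. $\square$

### A7. Proof of Theorem 2

Conditional on the pilot sample, the $\zeta_i$ are iid and bounded. On $\mathcal E$, Lemma 4 gives

$$
E\Big|n^{-1}\sum_i\zeta_i\Big|\le C(n^{-1/2}+\chi\delta).
$$

The events $\mathcal E^c$ and $\bar D<1/(2L)$ have probability $O(1/n)$, and the loss is bounded. Truncation cannot increase the error because $|\tau|\le2$. Both bounds follow from (A.6). $\square$

### A8. Proof of Theorem 3

Condition on a pilot sample in $\mathcal E$. Under either hypothesis, Lemma 4 gives $\sqrt n\,E\zeta\to0$. Since $W=1$ for treated units,

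$$
\operatorname{Var}(\zeta)\ge E[D\operatorname{Var}(\Delta Y\mid X,D=1)]\ge L^{-2}.
$$

The Berry–Esseen theorem applies uniformly because $\zeta$ is bounded. Moreover, $\hat\tau-\tau\to0$ in probability, so Chebyshev's inequality gives $\bar D^2\hat V-\operatorname{Var}(\zeta)\to0$ in probability. The result follows from (A.6), Slutsky's theorem and $\Pr(\mathcal E)\to1$. $\square$

### A9. Proof of Theorem 4

The upper bound is Theorem 2. It suffices to prove separate lower bounds of orders $n^{-1/2}$, $\min(\xi,\kappa)\delta$ and $\xi^j\delta$. We use the reference design and outcomes in $\{-1,1\}$.

*The sampling term.* Take $\pi=S$ and $m=\mu$, and give treated outcomes mean $\pm cn^{-1/2}$. For small $c$, the two sample laws have Kullback–Leibler divergence at most $1/2$. Their ATTs differ by $2cn^{-1/2}$. Le Cam's two-point bound gives the first term.

For the other terms, give treated outcomes mean zero and construct a latent variable $v$ with $|v|\le\delta$ and

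$$
E[v\pi_g\mid X]=0\qquad(g\ge1). \tag{A.11}
$$

The models with $m=\mu+v$ and $m=\mu-v$ then have the same observed law. Their ATTs differ by $2|E[v\pi_0]|/E[D]$. By Lemma 5, the minimax risk is at least $|E[v\pi_0]|$.

*Departures from the surface.* Let $\theta=X_1$, let $\sigma$ be an independent random sign, and put $b=\min(\xi,\kappa)/L$. Set

$$
\pi=S+b\sigma(e_0-S),\qquad v=\delta(\sigma+b)/2.
$$

The model restrictions hold. Since $E[(\sigma+b)(1-b\sigma)]=0$, so does (A.11). Summing over cohorts gives $E[v\pi_0]=E[v]=\delta b/2$.

*Errors along the surface.* Inside the open set where $e_0\in\mathcal J_j(t)$, choose a ball on which the dimensions of $\mathcal J_0,\dots,\mathcal J_{k+1}$ are constant. Such a ball exists by successively restricting to sets where each rank is maximal.

The dimensions are nondecreasing and lie between $1$ and $k+1$. Hence $\mathcal J_r=\mathcal J_{r+1}$ on the ball for some $r\le k$. Let $\Pi(t)$ be the orthogonal projection onto $\mathcal J_r(t)$. Derivatives of a local basis remain in this space, so $(\partial_i\Pi)\Pi=0$. Symmetry and differentiation of $\Pi^2=\Pi$ give $\partial_i\Pi=0$. Thus $\mathcal V=\mathcal J_k(t)$ is constant on the ball and contains $p(t)$.

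On a smaller closed ball $K$, write

$$
e_0=\sum_{|\alpha|\le j}c_\alpha(t)\partial^\alpha p(t)
$$

with continuous coefficients. Use (A.9) with $r=k$ and the polynomial $\sum_{|\alpha|\le j}c_\alpha(t)h^{j-|\alpha|}\psi_\alpha$. Its integral against $p(t+hU)$ is $h^je_0+O(h^{k+1})$, and the error lies in $\mathcal V$. Lemma 6 removes that error with a polynomial of size $O(h)$. For all small $h$, we obtain polynomials $a_t$ with

$$
E[a_t(U)p(t+hU)]=h^je_0,\qquad\sup|a_t|\le C\quad(t\in K).
$$

Take $h=c\xi$, with $c$ small, and set

$$
\theta=X_1+hBU\,1\{X_1\in K\},\qquad\pi=p(\theta),\qquad v=C^{-1}\delta B\,a_{X_1}(U)\,1\{X_1\in K\}.
$$

The conditions of Lemma 5 and (A.11) hold, and

$$
E[v\pi_0]=\frac{\delta h^j\Pr(X_1\in K)}{2C}.
$$

This is the lower bound of order $\xi^j\delta$. $\square$

### A10. Proof of Corollary 1

Case 1 of Lemma 4 holds for every $\tilde w\in\mathcal W$ chosen from the pilot sample. This proves the first assertion.

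For the second, work on $\mathcal E$. Lemma 3 gives $\inf\Phi_j=o(1/\log n)$, so $\hat\jmath\ge j$ for large $n$. Suppose that some $i>j$ satisfied $\inf\Phi_i\le1/\log n$ along a subsequence. Applying (A.5) at order $i$ would give $w$ with $w_0=1$ and $w(p(t))\perp\mathcal J_j(t)$ throughout $\Theta$. This is impossible wherever $e_0\in\mathcal J_j(t)$.

Hence $\hat\jmath=j$ on $\mathcal E$ for all large $n$, and $\Pr(\mathcal E^c)=O(1/n)$. $\square$
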